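# A Cube-Root Bound for the Complexity of Generalized Projections in 2-Uniformly Convex and UMD Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many Hilbert-space projections onto a closed convex set are needed to approximate one Alber projection onto it in an $n$-dimensional normed space. The inner product may change from call to call, the data are normalized to the unit ball, and only the calls are counted. John's theorem gives $O(\sqrt n)$ calls at fixed accuracy. We prove that $O(n^{1/3})$ calls suffice in every 2-uniformly convex space, with a factor depending only on the convexity constant and the accuracy. In an arbitrary space with UMD constant $\beta$, at fixed accuracy, $O(\beta^{4/3}n^{1/3}+\beta^2)$ calls suffice up to logarithmic factors. The same bounds hold for variational inequalities with a known bounded monotone operator. For deterministic algorithms, no exponent below $1/3$ works for all values of the convexity or UMD constant. We also give a space with polylogarithmic UMD constant in which deterministic algorithms using one fixed inner product need nearly $\sqrt n$ calls.

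**Keywords**

generalized projection, variational inequality, oracle complexity, least squares, 2-uniformly convex Banach space, UMD space, martingale

## 1. Introduction

Many problems of optimization, data analysis and mathematical physics are naturally posed in a non-Euclidean norm. Methods adapted to such a norm often rely on the generalized projection $\Pi_C$ of Alber [2]. Denysov and Semenov [1] proved $O(1/\varepsilon)$ bounds for three such methods for monotone Lipschitz variational inequalities in 2-uniformly convex, uniformly smooth spaces. They closed with two questions: how to compute $\Pi_C$ for a broad class of sets, and how to get beyond 2-uniform convexity.

The first question is nontrivial even for an affine set $C$. In that case, finding $\Pi_C0$ is the regression problem
$$\min_{x\in C}\|x\|,$$
whereas a projection in a Hilbert norm is a single least squares problem. This suggests asking *how many Hilbert projections one generalized projection costs*.

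In dimension $n$, John's ellipsoid combined with an extragradient-type method [3] gives a bound of order $\sqrt n$ at fixed accuracy. Barrier methods [4] lead to the same power of $n$.

Smaller powers are known for particular norms. Christiano et al. [5] obtained the exponent $1/3$ for maximum flow, and it was extended to $\ell_1$ and $\ell_\infty$ regression [6–8]. For $\ell_p$ regression with $p>2$, the exponent $(p-2)/(3p-2)$ is attained with logarithmic dependence on the accuracy [9–11]. Block norms are treated in [12]. These methods reweight coordinates or blocks and use the explicit formula for the norm. We know of no earlier bound of this kind for the whole class of spaces in [1], or for UMD spaces.

This work shows that the exponent $1/3$ follows from the geometry of the space and needs no coordinates. The upper bounds below hold for any closed convex set meeting the unit ball and for accuracy $\varepsilon\in(0,1]$.

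- If the space or its dual is 2-uniformly convex with constant $\mu$, then $O\big((\mu n/\varepsilon^2)^{1/3}+\mu/\varepsilon^2\big)$ Hilbert projections suffice (Theorem 1).
- If the space has UMD constant $\beta$, then $O(n^{1/3}L^{2/3}+L)$ suffice, where $L=\beta^2\varepsilon^{-1}\ln^4(2n/\varepsilon)$ (Theorem 2). This covers subspaces and quotients of $L_p$, $W_p^m$ and the Schatten classes for all $1<p<\infty$. With further logarithmic factors it covers spectral, nuclear and mixed matrix norms.
- Deterministic algorithms need $\Omega(n^{1/3}/\ln n)$ projections in a space with $\mu,\beta=O(\ln n)$. With one fixed inner product they need $\Omega(\sqrt n/\ln^2n)$ in a space with $\beta=O(\ln^2n)$ (Theorem 3).

These are bounds on oracle complexity. Arbitrary inner products are allowed, and the work between calls is not counted. They do not replace the efficient algorithms known for $\ell_p$.

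The proof reduces the number of calls to the length of a certain martingale in the product of the unit ball and the dual unit ball. The reduction is modeled on dentability derivations [13] and on Littlestone's optimal learning algorithm [14]. To bound the length, Theorem 1 uses a Gaussian coupling in the spirit of posterior matching [15]. Gaussian smoothing gives the related bound $n^{1/3}\varepsilon^{-2/3}$ in parallel convex optimization [16]. Theorem 2 uses classical decoupling [17] and the orthogonal invariance argument behind Kwapień's theorem [18]. Theorem 3 uses a resisting oracle [19].

Section 2 collects the tools, and Section 3 states the problems. The algorithm is given in Section 4 and the estimates are proved in Section 5.

## 2. Preliminaries

Throughout, $E=(\mathbb R^n,\|\cdot\|)$ has dual $E^*=(\mathbb R^n,\|\cdot\|_*)$, and the unit balls are $B$ and $B_*$. The symbols $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $\perp$ refer to the standard inner product. The letter $H$ always denotes a symmetric positive definite matrix, and
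$$\|x\|_H^2=\langle Hx,x\rangle,\qquad Q_H(a,b)=\|a\|_H^2+\|b\|_{H^{-1}}^2 .$$
We write $\lesssim$ for an inequality up to an absolute factor.

If $E$ is smooth and strictly convex, let $J$ be the gradient of $\frac12\|\cdot\|^2$ and put
$$d(x,z)=\|x\|^2-2\langle Jz,x\rangle+\|z\|^2 .$$
The generalized projection $\Pi_Cz$ minimizes $d(\cdot,z)$ over a closed convex set $C$. It satisfies [2]
$$d(x,\Pi_Cz)+d(\Pi_Cz,z)\le d(x,z)\qquad\forall x\in C.\tag{1}$$

The space $E$ is *2-uniformly convex with constant* $\mu\ge1$ if
$$\|x+h\|^2\ge\|x\|^2+2\langle\xi,h\rangle+\mu^{-1}\|h\|^2\tag{2}$$
for all $x,h$ and all subgradients $\xi$ of $\frac12\|\cdot\|^2$ at $x$. This is the constant used in [1]. Equivalently, $\frac12\|\cdot\|_*^2$ has a gradient $J_*$ and
$$\|v+h\|_*^2\le\|v\|_*^2+2\langle h,J_*v\rangle+\mu\|h\|_*^2 .\tag{3}$$
For $\ell_p$ with $1<p\le2$ one has $\mu=1/(p-1)$ [20].

The *UMD constant* $\beta=\beta(E)$ is the least number such that
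$$\Big\|\sum\pm d_i\Big\|_{L_2(E)}\le\beta\,\Big\|\sum d_i\Big\|_{L_2(E)}$$
for all finite martingale difference sequences $(d_i)$ and all choices of signs. We have $\beta(E^*)=\beta(E)$, and $\beta$ does not increase on passing to subspaces or quotients [17, Chapter 4]. Put $\bar p=\max\{p,p/(p-1)\}$. Then $\beta(L_p(E))\lesssim\bar p\,\beta(E)$ [17], and the Schatten class of order $p$ has UMD constant $O(\bar p)$ [21].

Let $(\Omega,\mathsf P)$ be a finite probability space with no null points. We identify a function on $\Omega\times\Omega$ with the corresponding integral operator on $L_2(\mathsf P)$. Its nuclear and operator norms are $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_{\rm op}$. The *kernel* of a random vector $(a,b):\Omega\to E\times E^*$ is
$$M(\omega,\omega')=\langle b(\omega'),a(\omega)\rangle .$$
It has rank at most $n$. The next lemma is the standard variational formula for fidelity.

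**Lemma 1** (cf. [22]). Let $\Sigma_a=\mathsf E\,aa^T$ and $\Sigma_b=\mathsf E\,bb^T$. For every $H$,
$$\|M\|_{\rm nuc}=\|\Sigma_a^{1/2}\Sigma_b^{1/2}\|_{\rm nuc}\le\big(\mathsf E\|a\|_H^2\big)^{1/2}\big(\mathsf E\|b\|_{H^{-1}}^2\big)^{1/2}.$$
Moreover, $\inf_H\mathsf E\,Q_H(a,b)=2\|M\|_{\rm nuc}$.

**Proof.** Polar decomposition gives the equality. The inequality is Cauchy–Schwarz for the product of $\Sigma_a^{1/2}H^{1/2}$ and $H^{-1/2}\Sigma_b^{1/2}$. If $\Sigma_a,\Sigma_b$ are invertible, the infimum is attained at
$$H=\Sigma_a^{-1/2}\big(\Sigma_a^{1/2}\Sigma_b\Sigma_a^{1/2}\big)^{1/2}\Sigma_a^{-1/2}.$$
In general, add $\tau I$ to both matrices and let $\tau\to0$. ■

**Lemma 2** ([23, Theorem 5.1.1]). Let $X_i$ be independent positive semidefinite $m\times m$ random matrices with $\|X_i\|_{\rm op}\le R$. Then
$$\mathsf E\Big\|\sum X_i\Big\|_{\rm op}\le2\Big\|\sum\mathsf EX_i\Big\|_{\rm op}+R\ln m .$$

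## 3. Projections and variational inequalities

Let $C\subseteq E$ be closed and convex with $C\cap B\ne\varnothing$. The set is accessible only through *calls*
$$(H,z)\longmapsto x=\operatorname*{argmin}_{x'\in C}\|x'-z\|_H .$$
The answer determines the normal vector $y=H(z-x)$, which satisfies $\langle y,u-x\rangle\le0$ for all $u\in C$. The norm and all other data are known.

Fix $\varepsilon\in(0,1]$. We consider two problems.

**Problem I.** Given a convex 1-Lipschitz function $f$ on $E$, find $x\in C$ with $f(x)\le\min_{C\cap B}f+\varepsilon$.

**Problem II.** Given a monotone operator $A:B\to B_*$, and assuming $C\subseteq B$, find $x\in C$ with
$$\operatorname{Gap}(x)=\sup_{u\in C}\langle Au,x-u\rangle\le\varepsilon .$$

Problem I includes regression and, after scaling, the generalized projection (Corollary 1).

Both problems have the following form. We are given a convex function $\Phi:B\times B_*\to(-\infty,+\infty]$ with $\Phi(u,v)\ge\langle v,u\rangle$, and we seek $x\in C$ such that
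$$\langle v,x\rangle-\Phi(u,v)\le\varepsilon\qquad\forall u\in C\cap B,\ \ \forall v\in B_* .\tag{4}$$
For Problem I, take $\Phi(u,v)=f(u)+f^*(v)$. For Problem II, take the Fitzpatrick function of a maximal monotone extension of $A$. It is convex, dominates $\langle v,u\rangle$, and equals $\langle v,u\rangle$ on the graph [24].

After calls with answers $x_1,\dots,x_t$ and normals $y_1,\dots,y_t$, define the convex sets
$$D_t=\{(u,v)\in B\times B_*:\ \langle y_s,u-x_s\rangle\le0\ \ \forall s\le t\},$$
$$Z_t=\{(u,v)\in D_t:\ \langle v,x_s\rangle\ge\Phi(u,v)+\varepsilon\ \ \forall s\le t\}.$$

**Lemma 3.** (a) If $Z_t=\varnothing$, then the answers determine a convex combination of $x_1,\dots,x_t$ that satisfies (4).

(b) Let $w_0=(u_0,v_0)$, and let call $t+1$ be $(H,\,u_0-H^{-1}v_0)$. Then $Q_H(w-w_0)\ge2\varepsilon$ for all $w\in Z_{t+1}$.

**Proof.** (a) The concave functions $\langle v,x_s\rangle-\Phi(u,v)-\varepsilon$ are nowhere simultaneously positive on $D_t\cap\operatorname{dom}\Phi$. By the theorem of the alternative, some convex combination of them is nonpositive on that set. Since $D_t\supseteq(C\cap B)\times B_*$, the same combination of the points $x_s$ satisfies (4).

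(b) Let $x,y$ be the new answer and normal, and let $w=(u,v)\in Z_{t+1}$. Put $h=x-u$ and $g=(v-v_0)-H(u-u_0)$. Then $\langle y,h\rangle\ge0$, $\langle v,h\rangle\ge\varepsilon$ and $v+y=g-Hh$. Hence
$$\varepsilon\le\langle g,h\rangle-\|h\|_H^2\le\tfrac14\|g\|_{H^{-1}}^2\le\tfrac12Q_H(w-w_0).\qquad■$$

## 4. Algorithm

By Lemma 3, one call removes any set that has small diameter in one of the forms $Q_H$. We now describe the sets for which no such form exists. Put
$$\eta=\varepsilon/6,\qquad\delta=1/576 .$$

Let $(w^+,w^-)$ be a random pair of points of $E\times E^*$ that takes at most $3n^2$ values. Its *center* is $\mathsf E(w^++w^-)/2$, and its *half-difference* is $(a,b)=(w^+-w^-)/2$. We call the pair *spread* if
$$\mathsf P\{Q_H(a,b)\ge\eta\}\ge\delta\qquad\text{for every }H.\tag{5}$$

**Lemma 4.** Let $S\subseteq E\times E^*$ be nonempty and bounded. Then either there is an $H$ with $Q_H(w-w')<2\varepsilon$ for all $w,w'\in S$, or there is a spread pair with values in $S$.

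**Proof.** Suppose the first alternative fails. Then
$$\Delta=\inf_H\sup_{(a,b)}Q_H(a,b)\ge\varepsilon/2,$$
where $(a,b)$ ranges over half-differences of points of $S$.

The function $Q_H(a,b)$ is convex in $H$ and linear in $(aa^T,bb^T)$. Apply the minimax theorem on the closed convex hull of these matrix pairs. By Lemma 1, the maximum of $\|\Sigma_a^{1/2}\Sigma_b^{1/2}\|_{\rm nuc}$ over this hull is $\Delta/2$. By continuity and Carathéodory's theorem, there is a random pair in $S$ with at most $n(n+1)+1\le3n^2$ values whose half-difference has kernel $M$ with $\|M\|_{\rm nuc}\ge\Delta/3$.

Choose $H_0$ with $Q_{H_0}\le2\Delta$ on all half-differences. Given any $H$, let $\Omega_0=\{Q_H(a,b)<\Delta/3\}$ and $\rho=1-\mathsf P(\Omega_0)$. Split $M$ into its restrictions to
$$\Omega_0\times\Omega_0,\qquad\Omega_0^c\times\Omega,\qquad\Omega_0\times\Omega_0^c .$$
Apply Lemma 1 to the first part with $H$ and to the other two with $H_0$. This gives
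$$\Delta/3\le\Delta/6+4\Delta\sqrt\rho ,$$
so $\rho\ge\delta$. Since $\Delta/3\ge\eta$, the pair is spread. ■

Let $S_0=B\times B_*$, and let $S_{j+1}$ be the set of centers of spread pairs with values in $S_j$. Convexity gives $S_1\subseteq S_0$, so $S_{j+1}\subseteq S_j$ by induction. These sets depend only on $E$ and $\varepsilon$. Estimate (6) below shows that they are eventually empty.

**Algorithm 1.** Set $t=0$ and $Z_0=B\times B_*$.

1. If $Z_t=\varnothing$, return the point from Lemma 3(a).
2. Let $j$ be the largest index with $Z_t\cap S_j\ne\varnothing$. Choose $(u_0,v_0)\in Z_t\cap S_j$ and $H$ such that $Q_H(w-w')<2\varepsilon$ for all $w,w'\in Z_t\cap S_j$.
3. Make the call $(H,\,u_0-H^{-1}v_0)$, increase $t$ by one, and return to step 1.

**Lemma 5.** If $S_k=\varnothing$, then Algorithm 1 is well defined and solves (4) with at most $k$ calls.

**Proof.** The set $Z_t\cap S_j$ in step 2 carries no spread pair, because the center of such a pair would lie in $Z_t\cap S_{j+1}$. So $H$ exists by Lemma 4. By Lemma 3(b), $Z_{t+1}\cap S_j=\varnothing$. Thus $j$ starts below $k$ and decreases with every call. ■

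## 5. Analysis

It remains to bound the values of $k\ge1$ for which $S_k\ne\varnothing$.

For such a $k$, start from $w_0\in S_k$. Given $w_{t-1}\in S_{k-t+1}$, draw $(w_t^+,w_t^-)$ from a fixed spread pair in $S_{k-t}$ with center $w_{t-1}$. Let $(a_t,b_t)$ be its half-difference. Then draw a fair sign $s_t$ and put
$$w_t=(u_t,v_t)=\tfrac12(w_t^++w_t^-)+s_t(a_t,b_t).$$
We regard the two draws as separate steps. The result is a martingale in $B\times B_*$ whose increments include the vectors $s_t(a_t,b_t)$. Inequality (5) holds conditionally on the past, for any $H$ determined by the past.

By John's theorem there is an $H$ with $Q_H\le2\sqrt n$ on $B\times B_*$. Orthogonality of the increments gives
$$\delta\eta k\le2\sqrt n .\tag{6}$$
This is the square-root bound. The next two theorems improve it.

**Theorem 1.** Let $E$ or $E^*$ be 2-uniformly convex with constant $\mu$. Then Algorithm 1 solves Problems I and II with
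$$O\Big(\big(\mu n/\varepsilon^2\big)^{1/3}+\mu/\varepsilon^2\Big)$$
calls. The implied constant is absolute.

**Proof.** Definition (5) is unchanged if $a$ and $b$ are interchanged, so we may assume that $E$ satisfies (2).

*A Gaussian vector.* Let $W_1,W_2,\dots$ be independent copies of $v_k-v_0$. By (3),
$$\mathsf E\Big\|m^{-1/2}\sum_{i\le m}W_i\Big\|_*^2\le4\mu .$$
By the central limit theorem, the centered Gaussian vector with covariance $\operatorname{Cov}v_k$ obeys the same bound. Fix $\tau>0$ so small that a centered Gaussian vector $G$ with covariance $\Sigma=\operatorname{Cov}v_k+\tau I$ satisfies $\mathsf E\|G\|_*\le\sqrt{5\mu}$.

For a parameter $\lambda>0$, put
$$R_t=\Big(\Sigma^{-1}+\lambda^{-2}\sum_{i<t}a_ia_i^T\Big)^{-1},\qquad\xi_t=\|a_t\|_{R_t},\qquad\zeta_t=\|b_t\|_{R_t^{-1}} .$$

*Estimate of $\xi_t$.* We generate the martingale jointly with $G$. At step $t$, draw the pair using fresh randomness and observe
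$$o_t=\langle G,a_t\rangle+\lambda g_t,$$
where $g_t$ is a fresh standard Gaussian variable. Condition on all pairs up to step $t$ and all observations before step $t$. Then $G$ is Gaussian with covariance $R_t$ and some mean $m_t$.

Let $s_t$ be the sign of $o_t-\langle m_t,a_t\rangle$. This sign is conditionally fair, so the martingale has the prescribed law. The conditional mean of $s_t\langle G,a_t\rangle$ equals
$$\sqrt{\frac2\pi}\,\frac{\xi_t^2}{\sqrt{\xi_t^2+\lambda^2}},$$
which is at least $\lambda/\sqrt\pi$ when $\xi_t>\lambda$. The increments produced by drawing the pairs have mean zero given $G$ and the past. Therefore
$$\sum_t\mathsf P\{\xi_t>\lambda\}\le\frac{\sqrt\pi}{\lambda}\,\mathsf E\langle G,u_k\rangle\le\frac{4\sqrt\mu}{\lambda}.\tag{7}$$

*Estimate of $\zeta_t$.* Orthogonality gives $\sum_t\mathsf E\,b_tb_t^T\preceq\Sigma$, so $\sum_t\mathsf E\|b_t\|_{\Sigma^{-1}}^2\le n$. After step $i$, the process $\langle v_t,a_i\rangle$ is a martingale bounded by $\|a_i\|$. Hence
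$$\sum_{t>i}\mathsf E\langle b_t,a_i\rangle^2\le\mathsf E\|a_i\|^2 .$$
Summing (2) along the martingale gives $\sum_i\mathsf E\|a_i\|^2\le\mu$. Thus
$$\sum_t\mathsf E\,\zeta_t^2\le n+\mu/\lambda^2 .\tag{8}$$

*Conclusion.* Put $Y=\eta/(3\lambda)$. The matrix $H=(Y/\lambda)R_t$ is determined by the past. If $\xi_t\le\lambda$ and $\zeta_t\le Y$, then $Q_H(a_t,b_t)\le2\lambda Y<\eta$. By (5), (7), (8) and Markov's inequality,
$$\delta k\le\frac{4\sqrt\mu}{\lambda}+\frac{9(n\lambda^2+\mu)}{\eta^2}.$$
With $\lambda=8\sqrt\mu/(\delta k)$, this becomes
$$k\lesssim\frac{\mu n}{\varepsilon^2k^2}+\frac{\mu}{\varepsilon^2}.$$
Lemma 5 completes the proof. ■

Without uniform convexity, a Gaussian vector with the covariance of the martingale may have a large norm. The next proof works with the increments themselves.

**Theorem 2.** Let $E$ be any $n$-dimensional normed space, let $\beta$ be its UMD constant, and put $L=\beta^2\varepsilon^{-1}\ln^4(2n/\varepsilon)$. Then Algorithm 1 solves Problems I and II with
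$$O\big(n^{1/3}L^{2/3}+L\big)$$
calls. The implied constant is absolute.

**Proof.** Put $\ell=\ln(2nk)$. By (6), $\ell\lesssim\ln(2n/\varepsilon)$.

*Step 1: independent increments.* At each time $t$, draw two conditionally independent outcomes, each consisting of a pair and a sign. Continue the martingale with the first outcome, and mark the second by primes.

Let $d_t,d_t'$ be the resulting full increments of $u$. Reveal first the unordered set of outcomes and then their order. Then $(d_t+d_t')/2$ and $(d_t-d_t')/2$ are consecutive martingale differences. Changing the sign of every second difference gives
$$\Big\|\sum d_t'\Big\|_{L_2(E)}\le\beta\|u_k-u_0\|_{L_2(E)}\le2\beta .$$
Reversing all the signs $s_t'$ preserves the joint law, so also $\|\sum s_t'a_t'\|_{L_2(E)}\le2\beta$. The same argument applies in $E^*$.

Given the unprimed path, the vectors $(U_t,V_t)=s_t'(a_t',b_t')$ are independent and symmetric, and each satisfies (5). Fix a path for which, conditionally,
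$$\mathsf E\Big\|\sum U_t\Big\|^2+\mathsf E\Big\|\sum V_t\Big\|_*^2\le8\beta^2 .$$
Let $(a,b)$ be distributed as $(U_t,V_t)$ with a uniformly random label $t$. It satisfies (5) and is defined on a space $\Omega$ with at most $6n^2k$ points. Let $M$ be its kernel.

Take independent samples $\omega_1,\dots,\omega_k\in\Omega$ and independent standard Gaussian variables $g_1,\dots,g_k$. Let $\nu$ be the largest multiplicity of a label among the samples. The samples split into $\nu$ groups, each with distinct labels. Given the labels and the $g_i$, the contraction principle bounds the $L_2$ norm of the sum of $g_ia(\omega_i)$ over one group by $\sqrt8\,\beta\max_i|g_i|$. The same holds for $b$. Since $\mathsf E\nu^2\lesssim\ell^2$ and $\mathsf E\max_ig_i^2\lesssim\ell$, we obtain
$$\mathsf E\Big\|\sum g_ia(\omega_i)\Big\|^2\le\Lambda,\qquad\mathsf E\Big\|\sum g_ib(\omega_i)\Big\|_*^2\le\Lambda,\qquad\Lambda\lesssim\beta^2\ell^3 .\tag{9}$$

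*Step 2: two estimates for the kernel.* First, for every coupling $(\omega,\omega')$ of $\mathsf P$ with itself,
$$\mathsf E|M(\omega,\omega')|\le\Lambda/k .\tag{10}$$
To see this, take $k$ independent copies $(\omega_i,\omega_i')$ and let $\sigma_i=\pm1$ be the sign of $M(\omega_i,\omega_i')$. The vectors $\sum g_ia(\omega_i)$ and $\sum\sigma_ig_ib(\omega_i')$ both satisfy (9). Their expected pairing is $k\,\mathsf E|M(\omega,\omega')|$.

Second, let $\omega_1,\dots,\omega_k,\omega_1',\dots,\omega_k'$ all be independent. The $k\times k$ matrix $\widehat M=(M(\omega_i,\omega_j'))$ satisfies
$$\mathsf E\|\widehat M\|_{\rm nuc}^2\le\Lambda^2 .\tag{11}$$
Indeed, for fixed samples there is an orthogonal matrix $T$ with
$$\|\widehat M\|_{\rm nuc}=\sum_{i,j}T_{ij}\widehat M_{ij}=\mathsf E_g\Big\langle\sum_jg_jb(\omega_j'),\ \sum_i(Tg)_ia(\omega_i)\Big\rangle .$$
The vector $Tg$ is again standard Gaussian. So (11) follows from Cauchy–Schwarz, the independence of the two samples, and (9).

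*Step 3: test functions.* Put $N=n+k$. Let $K$ be a function on $\Omega\times\Omega$ such that
$$\|K\|_{\rm op}\le1,\qquad\max_\omega\|K(\omega,\cdot)\|_{L_2}\le\sqrt N,\qquad\max_{\omega'}\|K(\cdot,\omega')\|_{L_2}\le\sqrt N .\tag{12}$$
We claim that, for an absolute constant $c_0$,
$$\mathsf E_{\mathsf P\otimes\mathsf P}[MK]\le\Theta:=c_0\Lambda\ell\sqrt N\,k^{-3/2}.\tag{13}$$

Write $K=K_1+K_2$, where $K_1$ retains the values of modulus greater than $\sqrt{Nk}$. Every row and column of $|K_1|$ has mean at most $r=\sqrt{N/k}$. So the measure $r^{-1}|K_1|\,\mathsf P\otimes\mathsf P$ has both marginals dominated by $\mathsf P$ and can be completed to a coupling. By (10),
$$\mathsf E|MK_1|\le r\Lambda/k=\Lambda\sqrt N\,k^{-3/2}.$$
Schur's test gives $\|K_1\|_{\rm op}\le r$, and therefore $\|K_2\|_{\rm op}\le1+r\le2r$.

Let $\widehat K=(K_2(\omega_i,\omega_j'))$, with the samples from (11). Define
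$$\phi_i=K_2(\omega_i,\cdot)\in L_2(\mathsf P),\qquad\psi(\omega')=(K_2(\omega_i,\omega'))_{i\le k}\in\mathbb R^k .$$
We apply Lemma 2 three times. The operators $\phi_i\phi_i^*$ have norm at most $N$ and mean $K_2^*K_2$, so
$$\mathsf E\Big\|\sum\phi_i\phi_i^*\Big\|_{\rm op}\le8N+N\ln|\Omega| .$$
The diagonal matrices with entries $K_2(\omega_i,\omega')^2$, $\omega'\in\Omega$, have norm at most $Nk$, so
$$\mathsf E\max_{\omega'}|\psi(\omega')|^2\le2Nk+Nk\ln|\Omega| .$$
Finally, fix the $\omega_i$. The columns $\psi(\omega_j')$ of $\widehat K$ are independent. Their second moment matrix is the Gram matrix of the $\phi_i$, which has the same norm as $\sum\phi_i\phi_i^*$. Hence
$$\mathsf E\|\widehat K\|_{\rm op}^2\le2k\,\mathsf E\Big\|\sum\phi_i\phi_i^*\Big\|_{\rm op}+\ln k\cdot\mathsf E\max_{\omega'}|\psi(\omega')|^2\lesssim Nk\ell^2 .$$
Together with (11), this gives
$$k^2\,\mathsf E[MK_2]=\mathsf E\sum_{i,j}\widehat M_{ij}\widehat K_{ij}\le\mathsf E\big[\|\widehat M\|_{\rm nuc}\|\widehat K\|_{\rm op}\big]\lesssim\Lambda\ell\sqrt{Nk}.$$
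This proves (13).

*Step 4: duality.* Conditions (12) define an intersection of three symmetric convex bodies. Its support function is the infimal convolution of their support functions. So (13) gives a decomposition $M=M_1+M_2+M_3$ with
$$\|M_1\|_{\rm nuc}+\sqrt N\,\mathsf E\|M_2(\omega,\cdot)\|_{L_2}+\sqrt N\,\mathsf E\|M_3(\cdot,\omega)\|_{L_2}\le\Theta .$$
Let $\Omega_0$ be the set of $\omega$ at which both $L_2$ norms are at most $4\Theta/(\delta\sqrt N)$. By Markov's inequality, $\mathsf P(\Omega_0)\ge1-\delta/2$.

Restrict all the kernels to $\Omega_0\times\Omega_0$ by setting their other values to zero. The restrictions of $M_2$ and $M_3$ have Hilbert–Schmidt norm at most $4\Theta/(\delta\sqrt N)$. The restriction $M^0$ of $M$ has rank at most $n$. Multiplying the decomposition by the orthogonal projection onto the range of $M^0$ gives
$$\|M^0\|_{\rm nuc}\le\Theta+\sqrt n\,\frac{8\Theta}{\delta\sqrt N}\le\frac{9\Theta}{\delta}.$$

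On the other hand, (5) implies $\mathsf E[Q_H(a,b)\mathbf 1_{\Omega_0}]\ge\eta\delta/2$ for every $H$. By Lemma 1, $\|M^0\|_{\rm nuc}\ge\eta\delta/4$. Thus $\varepsilon\lesssim\Theta$, which gives
$$k^{3/2}\lesssim L\sqrt{n+k}.$$
Hence $k\lesssim n^{1/3}L^{2/3}+L$, and Lemma 5 applies. ■

**Corollary 1.** Let $E$ be smooth and strictly convex, let $z\in B$, and let $C\cap B\ne\varnothing$. A point $x\in C$ with $d(x,\Pi_Cz)\le\varepsilon$ can be found within the bound of Theorem 2. Under the hypothesis of Theorem 1, it can also be found within the bound of that theorem. If $E$ satisfies (2), then $\|x-\Pi_Cz\|\le\sqrt{\mu\varepsilon}$.

**Proof.** We have $(\|\Pi_Cz\|-\|z\|)^2\le d(\Pi_Cz,z)\le4$, so $\Pi_Cz\in3B$. Let $\varphi(r)=r^2$ for $r\le4$ and $\varphi(r)=8r-16$ for $r>4$. The function
$$F(x)=\varphi(\|x\|)-2\langle Jz,x\rangle+\|z\|^2$$
is convex and 10-Lipschitz. It equals $d(x,z)$ on $4B$ and exceeds 8 outside $4B$.

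Solve Problem I for the set $C/3$ and the function $F(3\,\cdot)/30$, with accuracy $\varepsilon/30$. This gives $x\in C$ with $F(x)\le d(\Pi_Cz,z)+\varepsilon\le5$. Hence $F(x)=d(x,z)$, and the claims follow from (1) and (2). ■

**Corollary 2.** Fix $\varepsilon$. Problems I and II can be solved with

- $O_p(n^{1/3}\ln^3(2n))$ calls in every $n$-dimensional quotient of a subspace of $L_p$, $W_p^m$ or the Schatten class of order $p$, for $1<p<\infty$;
- $n^{1/3}(\ln m)^{O(1)}$ calls in every $n$-dimensional quotient of a subspace of the $m\times m$ matrices, $m\ge8$, with the spectral norm, the nuclear norm, or a mixed norm $\ell_p(\ell_r)$, $1\le p,r\le\infty$.

**Proof.** Use the UMD estimates of Section 2, noting that $W_p^m$ is a subspace of an $L_p$ space. For matrices, exponents with $\bar p>\ln m$ can be replaced by exponents with $\bar p=\ln m$, which changes the norm by an absolute factor. So $\beta\lesssim\ln^2m$. ■

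We turn to lower bounds, for which affine sets suffice. Suppose that $X\perp Y$ are subspaces containing all answers and all normals, respectively. Then every subspace $V$ with $X\subseteq V\subseteq Y^\perp$ is consistent with these answers.

**Lemma 6.** Let $X\perp Y$ be subspaces of dimension at most $t$, and let $u\perp Y$, $v\perp X$, $\langle v,u\rangle=1$. For each call $(H,z)$ there is a subspace $\Gamma$ of dimension at most $4t+6$ with the following property. If
$$a,b\perp\Gamma,\qquad a\perp b,\qquad\|a\|_H\|b\|_{H^{-1}}\ge2,\tag{14}$$
then there is an answer $x$, with normal $y=H(z-x)$, such that the hypotheses hold with $t+1$ for $X+\mathbb Rx$, $Y+\mathbb Ry$, $u+a$ and $v+b$.

**Proof.** Let $F=X+H^{-1}Y+\operatorname{span}(z,u,H^{-1}v)$ and $\Gamma=F+HF$. Multiply primal vectors by $H^{1/2}$ and dual vectors by $H^{-1/2}$. We may then assume $H=I$ and $a,b\perp F$.

Let $W=(X+Y)^\perp$, and let subscripts denote components in $X\oplus Y\oplus W$. Since $\langle v_W,u_W\rangle=1$, for all real $r,s$ we have
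$$|r(u_W+a)+s(v_W+b)|^2\ge|ru_W+sv_W|^2+4|rs|\ge|ru_W-sv_W|^2 .$$
So there is $\sigma\in W$ with $|\sigma|\le|z_W|$ and
$$\langle\sigma,u_W+a\rangle=\langle z_W,u_W\rangle,\qquad\langle\sigma,v_W+b\rangle=-\langle z_W,v_W\rangle .$$
The space $W$ contains the nonzero orthogonal vectors $u_W,a,b$, so $\dim W\ge3$. We can therefore arrange $|\sigma|=|z_W|$ while keeping both equations. Set
$$x=z_X+\tfrac12(z_W+\sigma),\qquad y=z_Y+\tfrac12(z_W-\sigma).$$
Then $x\perp Y$, $y\perp X$, $x\perp y$, $y\perp u+a$ and $x\perp v+b$. The remaining conditions follow from (14). ■

**Theorem 3.** Consider deterministic algorithms that find $\min_{x\in C}\|x\|$ with error at most $1/6$ for every affine set $C$ meeting $B$. There is an absolute constant $c>0$ such that the following hold.

(a) In $\ell_p^n$ with $1<p\le2$, such an algorithm needs at least $c\,(p-1)\,n^{(2-p)/(2+p)}$ calls in the worst case.

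(b) In $\ell_1^m(\ell_\infty^m)$ with $n=m^2$ and $m\ge8$, such an algorithm needs at least $c\sqrt n/\ln^2n$ calls in the worst case if all its calls use one fixed matrix $H$.

**Proof.** Take unit vectors $e\in E$, $e^*\in E^*$ with $\langle e^*,e\rangle=1$, and consider $C=V-e$ for subspaces $V$. Calls to $C$ and to $V$ are equivalent. Start from $X=Y=\{0\}$, $u=e$, $v=e^*$.

Suppose we can answer $k$ calls by Lemma 6 with
$$\Big\|\sum a_t\Big\|\le\frac14,\qquad\Big\|\sum b_t\Big\|_*\le\frac14 .\tag{15}$$
For $V=Y^\perp$, the minimum is then at most $\|u-e\|\le1/4$. For $V=X$, it is at least $\langle v,e\rangle/\|v\|_*\ge3/5$. Both sets give the same answers, so the algorithm fails on one of them. It remains to choose the increments.

At each call, $\dim\Gamma+1\le7k$. Rescale $H$ so that 1 is a median eigenvalue. Then $H\succeq P_+$ and $H^{-1}\succeq P_-$ for orthogonal projections $P_\pm$ of rank at least $n/2$.

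We use the following *selection rule*. Let $q\ge2$, let $I$ be a set of $m$ coordinates, and let $P$ be an orthogonal projection with $\sum_{i\in I}P_{ii}\ge m/2$. A standard Gaussian vector $g$ in a subspace of $\mathbb R^I$ of codimension at most $m/4$ satisfies
$$\mathsf E|Pg|^2\ge m/4,\qquad\mathsf E\|g\|_q^2\le qm^{2/q}.$$
So this subspace contains a vector $h$ with
$$\|h\|_q=\frac1{4\sqrt{qk}},\qquad|Ph|\ge\frac{m^{1/2-1/q}}{8q\sqrt k}.\tag{16}$$
By (3) for $\ell_q$, the signs of $k$ such vectors can be chosen successively so that their sum has $\ell_q$ norm at most $1/4$.

(a) Let $q=p/(p-1)$ and $k\le n^{(2-p)/(2+p)}/(2000q)$. Denote the coordinate vectors by $e_i$ and the orthogonal projection onto $\Gamma$ by $P_\Gamma$. At least $n/3$ indices satisfy $|P_+e_i|\ge1/2$, and at most $n/4$ violate $|P_\Gamma e_i|^2\le28k/n$. Choose an unused index satisfying both inequalities, and put
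$$a_t=\pm\frac{e_i-P_\Gamma e_i}{28k^{1/p}} .$$
Since $28k/n\le1/16$, we have $\|a_t\|_H\ge1/(112k^{1/p})$.

Choose the signs successively so that the sum of the vectors $\pm P_\Gamma e_i$ has Euclidean norm at most $6k/\sqrt n$. Its $\ell_p$ norm is then at most $6kn^{1/p-1}\le6k^{1/p}$. This gives the first bound in (15).

Choose $b_t$ orthogonal to $\Gamma$ and $a_t$ by the selection rule, using all $n$ coordinates and $P=P_-$. This gives the second bound in (15), and
$$\|a_t\|_H\|b_t\|_{H^{-1}}\ge\frac{n^{1/p-1/2}}{896\,q\,k^{1/p+1/2}}\ge2 .$$

(b) Here $\|x\|=\sum_i\max_j|x_{ij}|$. On one row this is the maximum norm, and so is the dual norm on one column. Since $H$ is fixed, we can choose in advance a row on which the diagonal of $P_+$ has sum at least $m/2$, and a column with the same property for $P_-$.

Let $q=\ln m$ and $k\le m/(1000q^2)$. By the selection rule, choose $a_t\perp\Gamma$ in this row, and choose $b_t$ orthogonal to $\Gamma$ and $a_t$ in this column. Then (15) holds, and (16) gives
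$$\|a_t\|_H\|b_t\|_{H^{-1}}\ge\frac{m^{1-2/q}}{64q^2k}\ge2 .\qquad■$$

Solving Problem I with $f=\|\cdot\|$ and $\varepsilon=1/3$ determines the minimum to within $1/6$. So does approximating $\Pi_C0$ to within $1/6$.

Letting $p\to1$ in (a) shows that no exponent below $1/3$ can replace $1/3$ in Theorems 1 and 2, whatever the dependence on $\mu$ or $\beta$. For $p=1+1/\ln n$, the lower bound is $\Omega(n^{1/3}/\ln n)$, while $\mu,\beta=O(\ln n)$. Part (b) and Corollary 2 show that changing the inner product can save a power of the dimension.

## 6. Conclusions

At fixed accuracy and with a bounded convexity constant, a generalized projection in an $n$-dimensional 2-uniformly convex space costs $O(n^{1/3})$ Hilbert projections. Up to logarithms, the same holds when the UMD constant is bounded or polylogarithmic. This includes finite-dimensional subspaces of $L_p$ and $W_p^m$ for $p>2$. The bounds apply to arbitrary closed convex sets with normalized data, and to variational inequalities with a known bounded monotone operator. Over these classes of spaces, the exponent is optimal for deterministic algorithms.

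Two questions remain. First, Algorithm 1 is an oracle strategy, and we give no efficient way to carry out its step 2. The practical side of the question in [1] therefore stays open. Second, we do not know whether the geometric hypotheses can be removed. For arbitrary norms, our results place the worst-case deterministic exponent between $1/3$ and $1/2$.
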